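# Exact Conditions for the Identifiability of Model Properties by Score Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an over-parameterized model class, data may determine some properties of a model and leave others undetermined. Jaeger (2013) gave a sufficient condition under which no score function that is monotone in one bias feature identifies a given set of properties. We replace it by a necessary and sufficient condition that allows any finite number of monotone features, and we give a corresponding condition for consistent identifiability. For independent samples from a countable space, we show that a single data-independent bias, combined with a standard measure of fit, is as powerful on countable query spaces as arbitrary learning procedures. Finally, we answer Jaeger's two open questions on probabilistic automata. For any countable set of probability thresholds, one explicit penalized likelihood score identifies PCTL for deterministic automata and PLTL for non-deterministic ones.

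## 1 Introduction

Suppose that a probabilistic automaton is learned from the traces of a system and then passed to a model checker. One would like the model checker eventually to give the answers it would give for the system itself. Mao et al. [13, 15] proved convergence of the probabilities of linear-time properties when the system is a deterministic automaton. They also observed that their guarantees do not extend to the branching-time logic PCTL [13, 14].

Jaeger [12] placed this problem in a general framework, in which a learner maximizes a score built from given features and the learned model is judged by its answers to queries. His main result, Proposition 1, concerns scores that are monotone in one bias feature. It says that identification fails if two classes of models take the same values on the remaining features, and the bias varies independently of these features on both classes. He points out that this condition is not necessary, and suggests that little more can be said at this level of generality. He also asks whether PCTL is identifiable for deterministic automata, and whether probabilistic linear-time logic (PLTL) is identifiable for non-deterministic ones.

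Two other lines of work are relevant. Preference-based teaching [9] considers a learner who selects a most preferred concept consistent with well-chosen examples. Our notion of an exposed class is an analogue of a teaching set for general features. In statistics, starting from Cover's test for the rationality of a mean [6], the existence of consistent tests has been characterized topologically by Dembo and Peres [7], Ermakov [8], Genin and Kelly [11], and recently Boeken et al. [4]. These results allow a separate test for each hypothesis. They do not say what can be achieved by maximizing a score of a prescribed form.

In this paper we determine exactly when prescribed features suffice. After fixing the framework (Section 2), we prove our main result, a necessary and sufficient condition for identifiability (Section 3). For finite query spaces it needs no assumption on models, data or features, and it contains Jaeger's proposition as a special case. It also covers infinite query spaces, for which that proposition turns out to need correction. In Section 4 we give the corresponding condition for random data, show that one suitably chosen bias is always enough for independent discrete samples, and answer both questions about automata positively.

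## 2 Scores and Features

We use the framework of [12]. There is a nonempty model space $\mathcal M$ and a stratified dataspace $\mathcal D=\bigcup_{n\ge1}\mathcal D^{(n)}$. We write $|D|=n$ for $D\in\mathcal D^{(n)}$. A strict partial order $\prec$ describes the extension of datasets: $D\prec D'$ implies $|D|<|D'|$, and every dataset has an extension in the next stratum. An *increasing sequence* is any infinite sequence $D_1\prec D_2\prec\cdots$. It need not meet every stratum.

A *score function* $\sigma(M,D)$ is required to attain its maximum over $M$ for each $D$, and $\mathcal M(\sigma,D)$ denotes the set of maximizers. We allow the value $-\infty$, which can be removed by passing to $e^\sigma$.

A *query space* $\Phi$ is a set of functions $\mathcal M\to\{0,1\}$. For $\Psi\subseteq\Phi$, the class $[M]_\Psi$ consists of the models that agree with $M$ on all queries in $\Psi$. We call it *basic* if $\Psi$ is finite. For countable $\Phi$ we fix an enumeration $\phi_1,\phi_2,\ldots$, with repetitions if necessary, and put $\Phi_m=\{\phi_1,\ldots,\phi_m\}$.

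**Definition 1** ([12]). *$\Phi$ is $(\mathcal D,\sigma)$-identifiable if for every $M$ there is an increasing sequence $(D_n)$ such that, for each $\phi\in\Phi$, we have $\mathcal M(\sigma,D_n)\subseteq[M]_\phi$ for all sufficiently large $n$.*

A *feature* is a real function of $(M,D)$. It is a *model feature* or a *data feature* if it depends only on $M$ or only on $D$. Fix two finite, possibly empty, vectors of features $\boldsymbol B$ and $\boldsymbol F$. Vectors are compared componentwise.

**Definition 2.** *A score function is* admissible *if it has the form*
$$\sigma(M,D)=s\big(\boldsymbol B(M,D),\boldsymbol F(M,D),\boldsymbol G(D)\big),$$
*where $\boldsymbol G$ is a finite vector of data features and $s$ is nondecreasing in each component of $\boldsymbol B$. It is* size-admissible *if one can take $\boldsymbol G(D)=|D|$.*

Proposition 1 of [12] concerns the case where $\boldsymbol B$ is a single model feature. Its hypotheses are unaffected by additional data features [12, Example 6], so it is a statement about all admissible scores. Here $\boldsymbol B$ may contain several biases, as well as features such as the likelihood.

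The *cone* of $M$ at $D$ is
$$U(M,D)=\{M'\mid \boldsymbol B(M',D)\ge\boldsymbol B(M,D),\ \boldsymbol F(M',D)=\boldsymbol F(M,D)\}.$$

**Lemma 1.** *(a) If $\sigma$ is admissible and $M\in\mathcal M(\sigma,D)$, then $U(M,D)\subseteq\mathcal M(\sigma,D)$.*

*(b) For every map $D\mapsto M_D$ there is an admissible $\sigma$ with $\mathcal M(\sigma,D)=U(M_D,D)$ for all $D$.*

*Proof.* Part (a) follows from monotonicity. For (b), use the data features $\boldsymbol b(D)=\boldsymbol B(M_D,D)$ and $\boldsymbol f(D)=\boldsymbol F(M_D,D)$, and put
$$\sigma(M,D)=\mathbf 1\big[\boldsymbol B(M,D)\ge\boldsymbol b(D)\text{ and }\boldsymbol F(M,D)=\boldsymbol f(D)\big].\tag{1}$$
This is the indicator of $U(M_D,D)$, which contains $M_D$. ∎

## 3 Identifiability

**Definition 3.** *A set $C\subseteq\mathcal M$ is* exposed *at $D$ if $U(M',D)\subseteq C$ for some $M'$. A model $M$ is* approachable *if there are an increasing sequence $(D_n)$ and models $M_n$ such that, for each $\phi\in\Phi$, we have $U(M_n,D_n)\subseteq[M]_\phi$ for all sufficiently large $n$.*

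Thus $C$ is exposed if it has a member that no outside model matches in $\boldsymbol F$ and weakly dominates in $\boldsymbol B$. For finite $\Phi$, approachability of $M$ means that $[M]_\Phi$ is exposed at all terms of some increasing sequence.

Approachability refers only to the features, and it can be checked for one class at a time. A score function, however, has to serve all classes, and different classes may compete for the same datasets. The theorem below shows that this competition can be resolved.

For uncountably many classes we use a mild condition on the data. Call $\mathcal D$ *locally numbered* if there is a map $\nu:\mathcal D\to\mathbb N$ that is injective on each set $\{E\mid E\prec D\}$. Every countable dataspace is locally numbered. So is every space of sequences under the prefix order, over any sample space, with $\nu(D)=|D|$. This covers the samples, strings, graphs and relational structures considered in [12].

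**Theorem 1.** *If $\Phi$ is $(\mathcal D,\sigma)$-identifiable for some admissible $\sigma$, then every model is approachable. The converse holds in each of the following cases:*

*(a) There are at most countably many classes $[M]_\Phi$. In this case $\sigma$ can be chosen size-admissible.*

*(b) $\Phi$ is countable and $\mathcal D$ is locally numbered.*

*In particular, a finite $\Phi$ is non-identifiable for all admissible scores if and only if some class $[M]_\Phi$ is exposed only finitely often along every increasing sequence.*

*Proof.* Suppose $\sigma$ identifies $\Phi$. Given $M$, take the sequence $(D_n)$ of Definition 1 and choose $M_n\in\mathcal M(\sigma,D_n)$. By Lemma 1(a), $M$ is approachable. For the converses, assume that all models are approachable.

(a) For each class $C$ choose pairs $(M_n^C,D_n^C)$ witnessing the approachability of its members. Go through a list in which every class occurs infinitely often. At each occurrence of $C$, select one of its pairs whose dataset has larger size than all datasets selected before. The pairs selected for $C$ form an infinite subsequence, and no size is selected twice.

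If the selected pair $(M',D')$ has $|D'|=m$, put $\boldsymbol b_m=\boldsymbol B(M',D')$ and $\boldsymbol f_m=\boldsymbol F(M',D')$. For the remaining sizes choose these vectors arbitrarily. Define $\sigma$ by (1), with $\boldsymbol b(D)=\boldsymbol b_{|D|}$ and $\boldsymbol f(D)=\boldsymbol f_{|D|}$. It takes at most two values, so it attains its maxima, and it is size-admissible. For each selected pair, $\mathcal M(\sigma,D')=U(M',D')$. The selected subsequences therefore satisfy Definition 1.

(b) A *task* is a pair $(j,C)$, where $j\in\mathbb N$ and $C=[M]_{\Phi_m}$ for some $M$ and $m$. There are countably many tasks, and we fix an enumeration of them. We assign tasks to datasets by recursion on $|D|$. Call $(j,C)$ *open at $D$* if

- $C$ is exposed at $D$,
- some $E\prec D$ has $\nu(E)=j$, and
- no dataset $E'\prec D$ has been assigned $(j,C)$.

If some task is open at $D$, assign to $D$ the first open task $(j,C)$, and choose $M_D$ with $U(M_D,D)\subseteq C$. Otherwise choose $M_D$ arbitrarily. Let $\sigma$ be the score given by Lemma 1(b).

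Fix $M$, and let $(D_n)$ witness its approachability. Put
$$I=\{E\mid E\prec D_n\text{ for some }n\}.$$
This set contains every $D_n$ and all predecessors of its members. Any two members have a common extension, so $\nu$ is injective on $I$.

We claim that for every $E\in I$ and every $m$ there is $E'\in I$ with
$$E\prec E'\quad\text{and}\quad\mathcal M(\sigma,E')\subseteq[M]_{\Phi_m}.\tag{2}$$
Consider the task $t=(\nu(E),[M]_{\Phi_m})$. If no member of $I$ were assigned $t$, then $t$ would be open at $D_n$ for all large $n$. Each of these $D_n$ would be assigned a task that precedes $t$ in the enumeration. This is impossible, because there are finitely many such tasks and none is assigned twice along an increasing sequence.

Hence some $E'\in I$ is assigned $t$. It has a predecessor with number $\nu(E)$. That predecessor lies in $I$ and so equals $E$. This proves (2).

Applying (2) for $m=1,2,\ldots$ gives $E_1\prec E_2\prec\cdots$ with $\mathcal M(\sigma,E_m)\subseteq[M]_{\Phi_m}$. This sequence satisfies Definition 1 for $M$. ∎

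The scores constructed here are not meant as practical learners. They show that the obstruction described in the theorem is the only one. We next recover Jaeger's proposition, in a form that allows several biases.

**Corollary 1.** *Let $\boldsymbol B$ consist of model features, and let $C_i$, $i\in J$, be pairwise disjoint basic classes. Suppose there is $n_0$ such that, for $|D|\ge n_0$ and all $i,j\in J$,*

*(i) $\boldsymbol F(C_i,D)=\boldsymbol F(C_j,D)$,*

*(ii) $(\boldsymbol B,\boldsymbol F)(C_i,D)=\boldsymbol B(C_i)\times\boldsymbol F(C_i,D)$.*

*If $\boldsymbol B(\mathcal M)$ contains no antichain of cardinality $|J|$, then no admissible score identifies $\Phi$.*

*Proof.* Otherwise, by Theorem 1, there are $M_i$ and $D_i$ with $|D_i|\ge n_0$ and $U(M_i,D_i)\subseteq C_i$. In particular $M_i\in C_i$. By hypothesis, $\boldsymbol B(M_i)\le\boldsymbol B(M_j)$ for some $i\ne j$. By (i) and (ii), some $M'\in C_j$ has $\boldsymbol B(M')=\boldsymbol B(M_j)$ and $\boldsymbol F(M',D_i)=\boldsymbol F(M_i,D_i)$. Then $M'\in U(M_i,D_i)\subseteq C_i$, a contradiction. ∎

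For finite $\Phi$, Proposition 1 of [12] is the case of one bias and two classes. All applications in [12] have finite $\Phi$. The proposition is stated there for arbitrary $\Phi$, but in that generality it fails.

*Example 1.* (Infinite query spaces) Let $\mathcal M=\{0,1\}^{\mathbb N}$, let $\Phi$ consist of the coordinates, and let $\mathcal D^{(n)}=\{0,1\}^n$ with the prefix order. Put $B=0$ and $F(M,D)=\mathbf 1[M=D000\cdots]$. The classes $[M]_\Phi$ are singletons, and any two sequences with infinitely many ones satisfy (i) and (ii). Nevertheless, $\sigma=F$ identifies $\Phi$, using the prefixes of $M$ as data.

*Example 2.* (Non-identifiability of PCTL with biases) Consider non-deterministic probabilistic automata over $\{a,b\}$, learned from traces (see Section 4 for the definitions). Let $\boldsymbol F$ depend on $M$ only through its trace distribution. The formula
$$\chi= a\wedge P_{=1}{\bigcirc}a\wedge P_{=1/2}\Diamond b\wedge P_{=1}{\bigcirc}P_{=1}{\bigcirc}(P_{=1}\Box a\vee P_{=1}\Box b)$$
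forces the traces $a^\infty$ and $aab^\infty$ to have probability $1/2$ each. For rational $r\in[0,1/2]$, let
$$\chi_r=\chi\wedge P_{=1}{\bigcirc}(P_{=r}{\bigcirc}a\vee P_{=1-r}{\bigcirc}a).$$
These formulas are pairwise contradictory. Each has a model: the initial $a$-state moves with equal probability to two $a$-states, which move to an absorbing $a$-state with probabilities $r$ and $1-r$, and otherwise to an absorbing $b$-state.

For each $D$, $\boldsymbol F$ is constant on the models of $\chi$. Hence the classes defined by the $\chi_r$ satisfy (i) and (ii). By Dickson's lemma, $\mathbb N^t$ has no infinite antichain. So no admissible score identifies PCTL when $\boldsymbol B=(-h_1,\ldots,-h_t)$, for any complexity measures $h_i$ with values in $\mathbb N$. Biases were left untreated in [12, Example 7].

Theorem 1 also goes beyond Jaeger's proposition for one query and one bias. Take $\Phi=\{\chi_{1/3}\}$, let $F$ be the likelihood, and let $-B$ count states. Condition (i) fails, since the likelihood is constant on the models of $\chi_{1/3}$ and in general not on the other class. However, a model of $\chi_{1/3}$ needs five distinct states: the initial state, two successors that move to $a$ with probabilities $1/3$ and $2/3$, an $a$-state that never reaches $b$, and a $b$-state. Four states suffice to generate the same trace distribution. The class of $\chi_{1/3}$ is therefore never exposed, and $\Phi$ is not identifiable.

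*Example 3.* (Transfer of relational models) Example 9 of [12] concerns Markov logic networks with one unary relation $a$. The query is whether $a(c_1)$ has probability greater than $1/2$ on a one-element domain. It is left open there whether non-identifiability persists under a bias towards short formulas.

Use formulas without quantifiers or constants, let $F$ be the likelihood, and let $-B$ count occurrences of atoms. In a network with at most one occurrence, the $a(c_i)$ are independent, with a common probability $p$ that does not depend on the domain. At the dataset $D_n$ in which $a$ holds for all $n$ objects, the likelihood is $p^n$. The cone of such a network thus contains only networks with the same $p$. The formula $a(X)$ with weights $1$ and $-1$ shows that both classes are exposed at every $D_n$. By Theorem 1(a), the query is identifiable by a size-admissible score.

*Example 4.* (Limits of Theorem 1) In this example $\boldsymbol B$ is empty.

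The size feature cannot be omitted in (a). Take $\mathcal M=\{0,1\}$ and $F(M,D)=\phi(M)=M$. Both models are approachable, but a function of $F$ alone has the same maximizers at all datasets.

Some countability assumption is needed. Take $\mathcal M=[0,1]$, $F(M,D)=M$, all singletons as queries, and a countable dataspace. All models are approachable, but identification would require a separate dataset for each.

Size-admissible scores do not suffice in (b). Use the spaces of Example 1. Let $F(M,D)$ be the last bit of $D$ if $D$ is a prefix of $M$, and the opposite bit otherwise. Every model is approachable along its prefixes. Given a score $s(F,|D|)$, choose bits $x_n$ with $s(x_n,n)\le s(1-x_n,n)$.

If $|D|\ge2$ and some maximizer does not extend $D$, then all models not extending $D$ are maximizers, and they disagree on the first coordinate. In a sequence that identifies $x=(x_n)$, all maximizers must therefore eventually extend the dataset, which forces the datasets to be prefixes of $x$. But at a prefix of $x$, the models not extending it are maximizers. So the score fails for $x$.

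## 4 Consistent Identifiability and Penalized Likelihood

Now let $\mathcal D$ be countable, and let each model define distributions $P_M^{(n)}$ on $\mathcal D^{(n)}$.

**Definition 4** ([12]). *$\Phi$ is* consistently $\sigma$-identifiable *if, for all $M$ and all $\phi\in\Phi$,*
$$P_M^{(n)}\{D\mid\mathcal M(\sigma,D)\subseteq[M]_\phi\}\to1.$$

A *consistent test* for $\phi$ is a map $T:\mathcal D\to\{0,1\}$ with $P_M^{(n)}\{T=\phi(M)\}\to1$ for all $M$. The analogue of Theorem 1 separates a condition on the data from a condition on the features.

**Theorem 2.** *A countable $\Phi$ is consistently $\sigma$-identifiable for some admissible $\sigma$ if and only if*

*(a) each $\phi\in\Phi$ has a consistent test, and*

*(b) $P_M^{(n)}\{D\mid[M]_\Psi\text{ is exposed at }D\}\to1$ for every $M$ and every finite $\Psi\subseteq\Phi$.*

*Proof.* Given $\sigma$, choose a maximizer $M_D$ for each $D$. Then $D\mapsto\phi(M_D)$ is a consistent test. Condition (b) follows from Lemma 1(a) and a union bound over $\Psi$.

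Conversely, let $T_i$ be a consistent test for $\phi_i$, and put
$$C_m(D)=\{M'\mid\phi_i(M')=T_i(D)\text{ for all }i\le m\}.$$
The set $C_0(D)=\mathcal M$ is exposed at $D$. Take the largest $m\le|D|$ for which $C_m(D)$ is exposed at $D$, choose a cone inside it, and apply Lemma 1(b). For fixed $M$ and $m$, with probability tending to one, $C_m(D)$ equals $[M]_{\Phi_m}$ and is exposed. If also $|D|\ge m$, the chosen cone lies in $[M]_{\Phi_m}$. ∎

So far the bias has been given. We now ask what can be achieved by choosing it. Our biases are weighted counts of violated constraints, and they have the following property.

**Lemma 2.** *Let $Z_j$ be countably many closed subsets of a metric space, let $w_j>0$ be summable, and put $H(x)=\sum_jw_j\mathbf 1[x\notin Z_j]$. Then $H$ is lower semicontinuous. If $x_n\to x$ and $\limsup H(x_n)\le H(x)$, then every $Z_j$ that contains $x$ contains $x_n$ for all sufficiently large $n$.*

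*Proof.* Each term is nonnegative and lower semicontinuous, so the same holds for every subsum. Suppose $x\in Z_j$, but $x_n\notin Z_j$ along a subsequence. Let $H'$ be the sum without its $j$th term. Along the subsequence,
$$\liminf H(x_n)=w_j+\liminf H'(x_n)\ge w_j+H'(x)=w_j+H(x),$$
a contradiction. ∎

Let the data be independent samples from a distribution $Q_M$ on a countable set $S$. Give $\mathcal Q=\{Q_M\mid M\in\mathcal M\}$ the $\ell_2$ metric. By Scheffé's lemma, this induces the same topology as total variation. Let $\hat Q_D$ be the empirical distribution, and let $\Delta(Q,D)$ be either
$$\|Q-\hat Q_D\|_2^2\qquad\text{or, if }S\text{ is finite,}\qquad \mathrm{KL}(\hat Q_D\,\|\,Q).$$
We consider the scores
$$\sigma(M,D)=-n\,\Delta(Q_M,D)-g(n)h(M),\qquad n=|D|.\tag{3}$$
With the second choice of $\Delta$, this is a penalized log-likelihood, up to a term depending only on $D$.

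**Theorem 3.** *Let $\Phi$ be countable, and let $g>0$ satisfy $g(n)\to\infty$ and $g(n)/n\to0$. The following are equivalent:*

*(a) $\Phi$ is consistently $\sigma$-identifiable for some score function $\sigma$.*

*(b) Each $\phi\in\Phi$ depends on $M$ only through $Q_M$, and $\mathcal Q$ is a countable union of relatively closed sets on each of which $\phi$ is constant.*

*(c) There is $h:\mathcal M\to[0,2]$ such that (3) attains its maxima and consistently identifies $\Phi$.*

Condition (b) is the known topological criterion for consistent tests [4, 7, 8, 11]. The new assertion is (c).

*Proof.* Clearly (c) implies (a). Assume (a), and let $u_n(Q)$ be the $Q^{\otimes n}$-probability that all maximizers satisfy $\phi$. The function $u_n$ is continuous, and $u_n(Q_M)\to\phi(M)$. Thus $\phi$ is a function of $Q_M$, and the sets $\bigcap_{n\ge m}\{u_n\ge1/2\}$ and $\bigcap_{n\ge m}\{u_n\le1/2\}$, $m\ge1$, give (b).

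Assume (b). Enumerate the closed sets of all queries as $Z_1,Z_2,\ldots$, and put $H_0(Q)=\sum_j2^{-j}\mathbf 1[Q\notin Z_j]$. To make the maxima exist, we perturb $H_0$ in the manner of the Borwein–Preiss variational principle [5]. Enumerate the datasets as $E_1,E_2,\ldots$, and let
$$\ell_i(Q)=|E_i|\,\Delta(Q,E_i)/g(|E_i|).$$
Recursively, let $m_i=\inf_{\mathcal Q}(\ell_i+H_{i-1})$, choose $Q_i\in\mathcal Q$ with $(\ell_i+H_{i-1})(Q_i)\le m_i+4^{-i}/2$, and put
$$H_i(Q)=H_{i-1}(Q)+4^{-i}\mathbf 1[Q\ne Q_i].$$
The limit $H=\lim_iH_i$ takes values in $[0,4/3]$ and has the form required in Lemma 2. Since $\sum_{j>i}4^{-j}=4^{-i}/3$,
$$(\ell_i+H)(Q_i)\le m_i+\tfrac56\,4^{-i},\qquad(\ell_i+H)(Q)\ge m_i+4^{-i}\quad(Q\ne Q_i).$$
Hence $Q_i$ minimizes $\ell_i+H$, also when $m_i=\infty$. With $h(M)=H(Q_M)$, the score (3) attains its maxima.

Both choices of $\Delta$ satisfy
$$\Delta(Q,D)\ge\tfrac12\|Q-\hat Q_D\|_2^2,\qquad \sup_n\mathbb E_{Q^{\otimes n}}[n\Delta(Q,D)]<\infty.\tag{4}$$
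For the first choice the expectation is $1-\|Q\|_2^2$. For the second, use Pinsker's inequality and $\mathrm{KL}\le\chi^2$, which bounds the expectation by $|S|-1$.

Fix $M$ and $\phi$, and let $A_n=\{D\in S^n\mid n\Delta(Q_M,D)\le\sqrt{g(n)}\}$. By Markov's inequality, $P_M^{(n)}(A_n)\to1$. It suffices to show that, for large $n$, all maximizers at all $D\in A_n$ agree with $M$ on $\phi$.

Otherwise, for infinitely many $n$ there are $D_n\in A_n$ and maximizers $M_n$ with $\phi(M_n)\ne\phi(M)$. Comparing the scores of $M_n$ and $M$ gives
$$n\Delta(Q_{M_n},D_n)+g(n)h(M_n)\le\sqrt{g(n)}+g(n)h(M).$$
Division by $n$ shows that $\Delta(Q_{M_n},D_n)\to0$. Also $\Delta(Q_M,D_n)\to0$, so $Q_{M_n}\to Q_M$ by (4). Division by $g(n)$ shows that $\limsup h(M_n)\le h(M)$. Some $Z_j$ on which $\phi$ is constant contains $Q_M$. By Lemma 2 it eventually contains $Q_{M_n}$, a contradiction. ∎

The theorem applies to the BIC weight $g(n)=\log n$, for $n\ge2$. The next example shows that its range of weights is exact.

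*Example 5.* (Necessity of the conditions on $g$) Let the models be coins with parameter $p\in[0,1]$, and take the queries "$p=r$" for rational $r$. They satisfy (b). Suppose (3) identifies them consistently, for some $g>0$ and $h:[0,1]\to[0,\infty)$. Write $\hat p$ for the observed frequency.

Suppose $g\le G$ along a subsequence. By Baire's theorem, some set $\{h\le c\}$ is dense in an open interval $J\subset(0,1)$. Let the true parameter be a rational $r\in J$. Along the subsequence, the maximal score is at least $-Gc$ whenever $\hat p\in J$, while the score of $r$ is at most $-n(\hat p-r)^2$. By the central limit theorem, $r$ fails to be a maximizer with probability bounded away from zero. Hence $g(n)\to\infty$.

Suppose $g(n)\ge\gamma n$ along a subsequence, with $\gamma>0$. Let $r,r'\in[1/4,3/4]$ be rational. Under the true parameter $r$, $\Delta(r',D)$ converges in probability to a number at most $6(r-r')^2$. Since $r$ is a maximizer with probability tending to one, $h(r)-h(r')\le6(r-r')^2/\gamma$. By symmetry and subdivision of intervals, $h$ is constant on these rationals. Under the true parameter $1/2$, the model $\hat p$ then beats $1/2$ with probability tending to one. Hence $g(n)/n\to0$.

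We end with the two questions on automata. Here the sample space is infinite, but the likelihood can still be used, with an explicit bias that is the same for all queries.

Fix a finite alphabet $\Sigma$. An *automaton* $M=(k,L,\theta)$ has states $1,\ldots,k$, initial state $1$, a labeling $L$ of the states by symbols, and a stochastic transition matrix $\theta$. It defines a distribution $P_M$ on $\Sigma^\infty$. Let $\mathcal M^{nd}$ be the class of all automata. The deterministic automata $\mathcal M^d$ are those with $\theta_{ij}\theta_{ij'}=0$ whenever $j\ne j'$ and $L(j)=L(j')$. A class of automata is *closed* if its set of matrices is closed for each $(k,L)$. Both $\mathcal M^{nd}$ and $\mathcal M^d$ are closed.

As in [12], a dataset $D=(s_1,\ldots,s_n)$ consists of independent traces, each cut off at an independent random length. We assume that the length distribution $\lambda$ has unbounded support and finite mean, as a geometric distribution does. The learner need not know $\lambda$. Thus
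$$Q_M(s)=\lambda(|s|)P_M(s\Sigma^\infty),\qquad \mathit{Lhood}(M,D)=\prod_iP_M(s_i\Sigma^\infty).$$
Because the support is unbounded, $Q_M=Q_{M'}$ if and only if $P_M=P_{M'}$.

Fix a countable field $K\subset\mathbb R$, for instance $\mathbb Q$. A query is *semialgebraic* if, for each $(k,L)$, its value is determined by the signs ($-$, $0$, $+$) of finitely many polynomials in $\theta$ over $K$. It is *trace-determined* on $\mathcal M$ if it takes equal values on models in $\mathcal M$ with equal $P_M$.

For each $k$, enumerate the polynomials over $K$ in $k^2$ variables as $f_{k,1},f_{k,2},\ldots$. Define
$$h(M)=k^2+\sum_{j\ge1}2^{-j}\mathbf 1[f_{k,j}(\theta)\ne0],\qquad \sigma(M,D)=\log\mathit{Lhood}(M,D)-g(|D|)\,h(M).\tag{5}$$
This bias charges a model for its states and for every polynomial equation that its parameters violate.

**Theorem 4.** *Let $\mathcal M$ be a closed class of automata, and let $g>0$ satisfy $g(n)/\log n\to\infty$ and $g(n)/n\to0$. Then the score (5) attains its maxima. For every $M\in\mathcal M$, almost surely, every trace-determined semialgebraic query $\phi$ satisfies*
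$$\mathcal M(\sigma,D_n)\subseteq[M]_\phi\quad\text{for all sufficiently large }n,$$
*where $D_n$ consists of the first $n$ samples from $M$. A query that is not trace-determined is not consistently identifiable by any score.*

*Proof.* The last statement holds because models with equal $P_M$ have equal data distributions.

By Lemma 2, $e^{\sigma(\cdot,D)}$ is upper semicontinuous on the compact set of matrices belonging to each $(k,L)$. It is bounded there by $e^{-g(|D|)k^2}$. If it is not identically zero on $\mathcal M$, only finitely many $(k,L)$ can matter for the supremum. In either case the maximum is attained.

Fix $M$, and put
$$\rho(M')=\sum_s\Big(\sqrt{Q_{M'}(s)}-\sqrt{Q_M(s)}\Big)^2.$$
We first bound the likelihood uniformly, by a standard argument with square roots of likelihood ratios (cf. [2, 16]).

For $M'=(k,L,\theta)$ and $n\ge2$, round all entries of $\theta$ up to multiples of $n^{-2}$ and normalize the rows. Call the result $r_n(M')=(k,L,\tilde\theta)$. It need not belong to $\mathcal M$. The row sums before normalization lie in $[1,1+k/n^2]$, so
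$$\theta_{ij}\le(1+k/n^2)\tilde\theta_{ij},\qquad|\theta_{ij}-\tilde\theta_{ij}|\le k/n^2.\tag{6}$$
By the strong law of large numbers, almost surely the strings in $D_n$ have total length at most $n^2$ for all large $n$. The probability of a string $s$ is a sum of products of at most $|s|$ matrix entries. For these $n$, (6) therefore gives
$$\mathit{Lhood}(M',D_n)\le e^k\,\mathit{Lhood}(r_n(M'),D_n).$$

There are at most $N_{k,n}=|\Sigma|^k(n^2+1)^{k^2}$ rounded automata with $k$ states. For one of them, $\tilde M$, let $R=\mathit{Lhood}(\tilde M,D_n)/\mathit{Lhood}(M,D_n)$. The denominator is almost surely positive, and
$$\mathbb E\sqrt R=\big(1-\rho(\tilde M)/2\big)^n\le e^{-n\rho(\tilde M)/2}.$$
Put $\tau_{k,n}=k^2n^2N_{k,n}$. By Markov's inequality, $\log R>2\log\tau_{k,n}-n\rho(\tilde M)$ has probability at most $1/\tau_{k,n}$. These probabilities are summable over $\tilde M$, $k$ and $n$. Moreover, $k+2\log\tau_{k,n}\le\kappa k^2\log n$ for a constant $\kappa$ depending only on $\Sigma$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and simultaneously for all $k$ and all $k$-state automata $M'$,
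$$\log\mathit{Lhood}(M',D_n)\le\log\mathit{Lhood}(M,D_n)+\kappa k^2\log n-n\rho(r_n(M')).\tag{7}$$

Fix a sample sequence for which this holds and $M$ has positive likelihood. Let $M_n$ be arbitrary maximizers, with $k_n$ states. Every $M'\in\mathcal M$ with $P_{M'}=P_M$ has the same likelihood as $M$. Comparing its score with that of $M_n$ and applying (7) to $M_n$ gives, for all large $n$,
$$g(n)h(M_n)+n\rho(r_n(M_n))\le g(n)h(M')+\kappa k_n^2\log n.\tag{8}$$
Take $M'=M$. Since $h(M_n)\ge k_n^2$ and eventually $\kappa\log n\le g(n)/2$, the sequence $k_n$ is bounded and $\rho(r_n(M_n))\to0$.

Suppose that $\phi(M_n)\ne\phi(M)$ infinitely often, for a trace-determined semialgebraic $\phi$. Among these indices, pass to a subsequence on which $(k,L)$ is constant and the matrices $\theta_n$ converge to some $\theta^*$. As the class is closed, $M^*=(k,L,\theta^*)$ lies in $\mathcal M$. By (6), the rounded matrices also converge to $\theta^*$. String probabilities are continuous in the matrix, so $\rho(r_n(M_n))\to0$ implies $Q_{M^*}=Q_M$, and hence $P_{M^*}=P_M$.

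We can therefore apply (8) again, with $M'=M^*$. This gives $\limsup h(M_n)\le h(M^*)$. By Lemma 2, every polynomial $f_{k,j}$ that vanishes at $\theta^*$ eventually vanishes at $\theta_n$. Every other one eventually has the same sign at $\theta_n$ as at $\theta^*$, by continuity. Thus $\phi(M_n)=\phi(M^*)=\phi(M)$ eventually along the subsequence, a contradiction. ∎

Penalized likelihood is known to estimate the order of a hidden Markov model consistently without a prior bound [10]. The polynomial part of the bias (5) adds control over all equations satisfied by the limiting parameters. Nested probability thresholds require this control.

**Corollary 2.** *With probability thresholds in $K$, the score (5) consistently identifies PLTL in $\mathcal M^{nd}$. It also consistently identifies PCTL, and even PCTL$^*$, in $\mathcal M^d$.*

*Proof.* Both PLTL and PCTL are contained in PCTL$^*$ [1]. We show by induction that the truth of a PCTL$^*$ state formula at any given state is semialgebraic. Atoms and Boolean connectives are immediate.

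For $P_{\bowtie r}\psi$, fix the signs of the entries of $\theta$ and of the polynomials belonging to the state subformulas of $\psi$. There are finitely many cases, and in each of them $\psi$ is an LTL formula over fixed sets of states. By the product construction with a deterministic Rabin automaton, its probability is a reachability probability in a finite Markov chain. The transition probabilities of this chain are entries of $\theta$, and its graph and target set are fixed by the case. Reachability probabilities form the unique solution of a linear system whose form depends only on the graph and the target set. (For both facts see [1, Chapter 10].) By Cramer's rule, the probability is $u(\theta)/v(\theta)$ for integer polynomials $u,v$, with $v\ne0$ throughout the case. The signs of $v$ and $u-rv$ decide the formula.

PLTL formulas are trace-determined by definition. In a deterministic automaton, each nonempty trace prefix $w$ of positive probability leads to a unique state $q_M(w)$. We show by induction that the truth of a state formula at $q_M(w)$ depends only on $P_M$ and $w$. Again only $P_{\bowtie r}\psi$ needs an argument. A path from $q_M(w)$ along positive transitions, with subsequent labels $x_1x_2\cdots$, visits the states $q_M(wx_1\cdots x_i)$. By the induction hypothesis, the set of such continuations that satisfy $\psi$ depends only on $P_M$ and $w$. So does its probability under $P_M(\cdot\mid w\Sigma^\infty)$.

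Taking $w$ to be the initial symbol shows that PCTL$^*$ is trace-determined on $\mathcal M^d$. Now apply Theorem 4. ∎

Every countable set of thresholds lies in some such field $K$, and rational thresholds already imply convergence of the probabilities of all path formulas. No learner can handle all real thresholds at once when $|\Sigma|\ge2$. Indeed, the queries $P_{\ge r}{\bigcirc}a$ and $P_{\le r}{\bigcirc}a$ would require a separate dataset for each $r\in[0,1]$.

For $K=\mathbb Q$, the learner in Corollary 2 can be made computable. Use effective enumerations of the polynomials and take $g(n)=\lceil\sqrt n\,\rceil\log2$. At sample size $n$, restrict to $k\le n$ and to the first $n$ terms of the sum in (5). Maximizing $e^\sigma$ is then a semialgebraic problem with algebraic coefficients, so an algebraic maximizer can be computed by quantifier elimination over the reals [3]. For each fixed $M'$, inequality (8) still holds for large $n$, with an additional term $2^{-n}g(n)$ on the right. The rest of the proof is unchanged.

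*Example 6.* (Maximum likelihood parameters do not suffice) Let $M\in\mathcal M^d$ generate $cda^\infty$ and $cdb^\infty$ with probability $1/2$ each. Consider any learner whose deterministic output has positive likelihood, and has maximum likelihood parameters for its transition graph. This includes the Alergia-style, AIC and BIC scores of [12].

The state reached by $cd$ is visited only at the second position of the data strings. Its learned probability of moving to $a$ is therefore the relative frequency of $a$ at the third position. With probability tending to $1/2$, this frequency is below $1/2$. The path formula ${\bigcirc}P_{\ge1/2}{\bigcirc}a$ then has probability $0$ in the learned model, while it has probability $1$ in $M$. A penalized likelihood score for PCTL thus needs a bias that depends on the parameter values, as in (5).

## 5 Conclusion

We have shown that identifiability by monotone scores is governed by one property of the features: whether the classes of the query space can be exposed along increasing data. This turns Jaeger's sufficient condition for non-identifiability into an exact one, and extends it to several monotone features and to infinite query spaces. For random data, the only additional requirement is that the individual queries can be tested. When the bias may be chosen, a weighted count of violated constraints suffices for independent discrete samples, and it settles both open questions on probabilistic automata.

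Two questions remain. We do not know whether the local numbering in Theorem 1(b) can be dispensed with. Also, the automata learner is computable but not efficient, and it would be useful to know for which classes of automata the same guarantee can be obtained in polynomial time.

## References

1. Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)
2. Barron, A.R., Cover, T.M.: Minimum complexity density estimation. IEEE Transactions on Information Theory 37(4), 1034–1054 (1991)
3. Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry. Springer, 2nd edn. (2006)
4. Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M.: Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946 (2026)
5. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Transactions of the AMS 303(2), 517–527 (1987)
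6. Cover, T.M.: On determining the irrationality of the mean of a random variable. Annals of Statistics 1(5), 862–871 (1973)
7. Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. Annals of Statistics 22(1), 106–117 (1994)
8. Ermakov, M.: On consistent hypothesis testing. Journal of Mathematical Sciences 225, 751–769 (2017)
9. Gao, Z., Ries, C., Simon, H.U., Zilles, S.: Preference-based teaching. Journal of Machine Learning Research 18 (2017)
10. Gassiat, E., Boucheron, S.: Optimal error exponents in hidden Markov models order estimation. IEEE Transactions on Information Theory 49(4), 964–980 (2003)
11. Genin, K., Kelly, K.T.: The topology of statistical verifiability. In: Proceedings of TARK (2017)
12. Jaeger, M.: Identifiability of model properties in over-parameterized model classes. In: Machine Learning and Knowledge Discovery in Databases (ECML PKDD). Springer (2013)
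13. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning probabilistic automata for model checking. In: Proceedings of QEST. pp. 111–120 (2011)
14. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning Markov decision processes for model checking. In: Proceedings of QFM (2012), arXiv:1212.3873
15. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning deterministic probabilistic automata from a model checking perspective. Machine Learning 105(2), 255–299 (2016)
16. Wong, W.H., Shen, X.: Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics 23(2), 339–362 (1995)
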